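# Minimax Rates for Random Forests by Elementary Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random forests (RFs) choose their partitions greedily, from the same data that supply their predictions, and both features complicate their analysis. Vu and Watson recently showed that, under an amortized gain condition, RFs attain the minimax rate over a spectral source class: exactly with oracle splits, and up to a logarithm with empirical splits. We give a short, self-contained proof of their whole theorem, based on two simplifications. First, the multiscale schedule that controls approximation error is replaced by one application of the gain condition, at the worst tree size. Second, one exponential moment bound for leaf means serves both kinds of split and takes the place of localized empirical process theory. Hoeffding's inequality is the only concentration result we quote.

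## 1 Introduction

Random forests [3] are a standard tool for regression on tabular data. Each tree is grown by the greedy CART rule [4] and predicts by averaging responses within leaves. A risk bound must therefore show that greedy splitting finds a good partition, and that the leaf averages are accurate even though the data chose the leaves.

Vu and Watson [13] do both over a class defined by a mixed partition kernel, and obtain the minimax rate. For the first task, they run a schedule of dyadic resolutions, with several blocks of splits at each, and track error and tree size by induction. For the second, they use a binomial calculation when splits come from an oracle. When splits are empirical, they import uniform bounds on quadratic and multiplier processes from Xu, Ghosh and Tan [15].

We show that neither the schedule nor the process bounds are needed. If $v_t$ is the expected approximation error with $t$ leaves, the gain condition bounds the maximum of $t^s v_t$ by a fraction of itself plus a constant. As for the leaf averages, they are independent once we know which leaf each observation occupies. Multiplying their Hoeffding bounds and averaging over the leaf counts gives concentration directly in the population norm.

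Sect. 2 discusses earlier work and Sect. 3 fixes notation. The theorem is stated in Sect. 4, the two proofs are compared in Sect. 5, and Sect. 6 concludes. Appx. A contains the complete proof, and Appx. B comments on the constants in the hypotheses.

## 2 Related Work

**RF theory.** The theorem and its assumptions are due to Vu and Watson [13], whose proof is the only earlier one we know. We keep several of their elementary steps, all proved again below: the spectral tail bound, the conversion of gain into contraction, and the hypercube and series estimator that determine the minimax risk. The lower bound is Assouad's argument [1, 12], written out in full. Absorbing a weighted supremum into itself is a familiar device from elliptic regularity [6, Ch. 6].

**Concentration for trees.** Data-dependent partitions are commonly handled through covering numbers [7, 9, 11]. Xu et al. [15] use empirically localized Rademacher complexity. With fixed design, a union bound over subspaces is enough [5], and our Lemmas A.2 and A.3 are a random design counterpart of that argument.

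The closest precedent we know for Lemma A.2 is by Binev et al. [2]. They bound the same error on a fixed partition, but their tail exponent loses a factor of the number of cells. Leaf-by-leaf deviation bounds for classification trees appear in Mansour and McAllester [10]. Wager and Walther [14] compare a fitted tree with the population tree on the same splits, and approximate its leaves by a deterministic family. Lemma A.3 uses both ideas. Since we need only $L^2$ control, their conditions on leaf size and balance are unnecessary.

## 3 Background

Let $\mathcal D_N=\{(x_i,y_i)\}_{i=1}^N$, $N\ge3$, be i.i.d. copies of $(X,Y)$, and let $f^*(x)=\mathbb E[Y\mid X=x]$. The law $\mu_X$ of $X$ is fixed, and unmarked norms and inner products are those of $L^2(\mu_X)$. Implicit constants depend only on the constants in the hypotheses.

**Trees.** A tree $T$ partitions $[0,1]^d$ into $|T|$ leaves by recursive tests that compare one coordinate with a threshold, sending equality to the left. Let $P_T$ be the orthogonal projection onto functions constant on the leaves. Given a subsample $\mathcal D_n$, the estimator $\hat f_T$ equals the mean response on each occupied leaf and a fixed value in $[0,1]$ on the others. By Pythagoras,

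$$
\|\hat f_T-f^*\|^2=V(T)+Z(T),\qquad V(T):=\|(I-P_T)f^*\|^2,\quad Z(T):=\|\hat f_T-P_Tf^*\|^2. \tag{1}
$$

Refining $T$ cannot increase $V(T)$.

**Random forests.** Oracle CART ranks splits by their reduction of population squared error, so its partitions are independent of the sample. Empirical CART ranks them using $\mathcal D_n$. Under either rule, $T_t$ denotes the tree after $t-1$ splits and $\nu$ its internal randomization. The forest with leaf budget $M$ and $B=\infty$ trees is $\hat f_{\rm RF}=\mathbb E[\hat f_{T_M}\mid\mathcal D_N]$. Jensen's inequality and (1) give

$$
\mathbb E\|\hat f_{\rm RF}-f^*\|^2\le \mathbb E\,V(T_M)+\mathbb E\,Z(T_M). \tag{2}
$$

## 4 Minimax Convergence

We use the assumptions of [13], with the same numbering. The first four describe the regression problem. For a distribution $\Pi$ on trees, put $K_\Pi=\mathbb E_{T\sim\Pi}P_T$. Write its spectral decomposition as $\sum_{j\ge0}\lambda_j\,\psi_j\otimes\psi_j$, with $\psi_j$ orthonormal, $\psi_0\equiv1$ and $1=\lambda_0\ge\lambda_1\ge\cdots$.

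- **(A1)** *Bounds.* $Y\in[0,1]$, and $X$ has a density on $[0,1]^d$ bounded above and below by positive constants.
- **(A2)** *Reference operator.* For fixed $\alpha\in(0,1]$ and $\zeta>0$, the target lies in $\mathcal F:=\{f=K_\Pi^\alpha g:\ \|g\|\le\zeta,\ 0\le f\le1\text{ a.e.}\}$.
- **(A3)** *Polynomial decay.* $\lambda_j\asymp j^{-\beta}$ for $j\ge1$, where $\beta>1$. Set $s:=2\alpha\beta$.
- **(A4)** *Spectral localization.* $\big\|\sum_{j=m+1}^{2m}\omega_j\psi_j\big\|_\infty\lesssim m^{(s+1)/2}$ for all $m\ge1$ and all signs $\omega_j=\pm1$.

Let $G_m$ project onto the span of $\psi_0,\dots,\psi_m$. By (A2) and (A3),

$$
\|(I-G_m)f^*\|^2=\sum_{j>m}\lambda_j^{2\alpha}\langle g,\psi_j\rangle^2\lesssim m^{-s}. \tag{3}
$$

The next three assumptions specify the algorithm.

- **(A5)** *Subsampling.* Each tree uses $n=aN$ observations drawn without replacement, for fixed $a\in(0,1]$.
- **(A6)** *Budget.* Growth is best-first and stops at a preset number $M$ of leaves.
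- **(A7)** *Tiebreak.* When all candidate gains vanish, a leaf of greatest mass is bisected along a uniformly random coordinate.

The last assumption concerns the progress of greedy splitting. Define $U_m(T):=\|(I-P_T)G_mf^*\|^2$ and, for fixed $\varepsilon\in(0,1)$,

$$
\mathfrak C_m(\varepsilon):=\sup_{\phi\in\operatorname{ran}G_m,\ \|\phi\|=1}\ \inf\big\{|T|:\|(I-P_T)\phi\|^2\le\varepsilon\big\}.
$$

- **(A8)** *Amortized spectral gain.* There are $c\in(0,1)$ and $C>0$ with the following property on each linear window $|T|\le Wm$. For all $f^*\in\mathcal F$, $m\ge1$ and reachable $T$ in the window, there is $h\lesssim\mathfrak C_m(\varepsilon)$ such that the tree $T_{+h}$ obtained by $h$ more oracle splits obeys

$$
V(T)-\mathbb E_\nu[V(T_{+h})\mid T]\ \ge\ c\,U_m(T)-C\|(I-G_m)f^*\|^2. \tag{ASG}
$$

The empirical variant **(eASG)** requires the following for each $f^*\in\mathcal F$ and $u\ge1$. With probability at least $1-e^{-u}$ over $\mathcal D_n$, empirical splits satisfy the same condition for all such $m$ and $T$, with the expectation also conditioned on $\mathcal D_n$ and the right side lowered by

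$$
C_{\rm emp}\,\mathfrak C_m(\varepsilon)\,\frac{1+\log(Nd)+u}{N}.
$$

As in the proof of [13, Prop. A.3], the constant in $h\lesssim\mathfrak C_m(\varepsilon)$ is fixed before the window is chosen. We need only one window, no wider than the one used there (Appx. B).

**Theorem 4.1** (Minimax optimality; Vu and Watson [13]). *Suppose that (A1)–(A8) hold and $\mathfrak C_m(\varepsilon)=\mathcal O(m)$, and let $B=\infty$.*

1. *With oracle splits and $M\asymp N^{1/(s+1)}$,*
$$\sup_{f^*\in\mathcal F}\mathbb E\|\hat f_{\rm RF}-f^*\|^2\lesssim N^{-s/(s+1)}.$$
2. *Over all estimators $\tilde f$, and all response laws allowed by (A1) and (A2),*
$$\inf_{\tilde f}\sup_{f^*\in\mathcal F}\mathbb E\|\tilde f-f^*\|^2\asymp N^{-s/(s+1)}.$$
3. *With empirical splits satisfying (eASG) and $M\asymp(N/\log(Nd))^{1/(s+1)}$,*
$$\sup_{f^*\in\mathcal F}\mathbb E\|\hat f_{\rm RF}-f^*\|^2\lesssim\big(\log(Nd)/N\big)^{s/(s+1)}.$$

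The proof, in Appx. A, bounds the two terms of (2) separately. The bound on $V$ is the only place where the gain condition enters. The bound on $Z$ uses nothing about CART except the number of leaves and whether they depend on the sample.

## 5 Discussion

The table shows what each step requires in the two proofs.

| Step | Proof in [13] | Proof here |
|---|---|---|
| Approximation | Induction over dyadic stages and blocks within stages | One block, ending at the maximizer of $t^sv_t$ |
| Penalty in (eASG) | Slack carried through the induction, then tail integration | Absorbed into $m^{-s}$ at the outset |
| Oracle leaf means | Inverse binomial moments, with empty leaves treated separately | Lemma A.2 for one tree |
| Empirical leaf means | Uniform quadratic and multiplier process bounds from [15] | Lemma A.2 for trees on a grid |
| Minimax risk | Assouad's lemma and a series estimator | The same, with Assouad's step proved |

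The largest saving is in the fourth row. We never compare empirical risk with population risk, so there is no empirical process to localize. For the same reason, the approximation error enters with coefficient one, where [13, Lemma A.7] has three. Since (2) holds for any number of trees, both upper bounds also hold for finite $B$.

The argument relies on bounded responses and continuous coordinate distributions, which (A1) supplies. It does not replace the results of [15] for unbounded noise and arbitrary designs.

## 6 Conclusion

The upper bounds of Vu and Watson follow from a scalar recurrence and Hoeffding's inequality. Oracle and empirical splits obey the same recurrence. Their estimation errors differ only through the number of candidate trees: one in the first case, and $\exp\big(\mathcal O(M\log(Nd))\big)$ in the second.

## A Proofs

We prove the three claims of Thm. 4.1 in order. Put $L=1$ for oracle splits and $L=\log(Nd)$ for empirical splits. In both cases the leaf budget satisfies

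$$
ML/N\asymp M^{-s}\asymp(L/N)^{s/(s+1)}. \tag{4}
$$

We use Hoeffding's inequality [8] in the following form. If $\bar Y$ is the mean of $k$ independent $[0,1]$-valued variables, then $\mathbb P\big((\bar Y-\mathbb E\bar Y)^2\ge z\big)\le2e^{-2kz}$ for all $z\ge0$.

### A.1 Population RF upper bound

The two lemmas of this subsection are stated so that they also serve for empirical splits.

**Lemma A.1** (Approximation). *Under the hypotheses of Claim 1 or Claim 3, $\mathbb E\,V(T_M)\lesssim M^{-s}$.*

*Proof.* Since $\mathfrak C_m(\varepsilon)=\mathcal O(m)$, there is an integer $D\ge1$ such that the blocks in the gain condition have length $h\le Dm$. Put $q=1-c/2$, and fix $W$ and $\rho$ with

$$
q(1+D/W)^s<\rho<1. \tag{5}
$$

Let $v_t=\mathbb E\,V(T_t)\le1$. The triangle inequality gives $U_m(T)\ge\frac12V(T)-\|(I-G_m)f^*\|^2$. Insert this in (ASG) at $T=T_t$, use (3) and $V(T_{t+Dm})\le V(T_{t+h})$, and take expectations. For a constant $C_1$ we get

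$$
v_{t+Dm}\le q\,v_t+C_1m^{-s}\qquad\text{whenever }1\le t\le Wm\text{ and }t+Dm\le M. \tag{6}
$$

Empirical splits also satisfy (6). Indeed, take $u=\log N$ in (eASG). The exceptional event adds at most $1/N$ and the penalty adds $\mathcal O(mL/N)$. By (4), both are $\lesssim M^{-s}\le m^{-s}$.

Now let $t$ attain $R:=\max_{1\le t\le M}t^sv_t$, and put $m=\lceil t/(W+D)\rceil$ and $t'=t-Dm$. Then

$$
\frac{t}{1+D/W}-D\ \le\ t'\ \le\ Wm.
$$

By (5), there is a constant $t_0$ such that $t\ge t_0$ implies $t'\ge1$ and $q(t/t')^s\le\rho$. If $t<t_0$, then $R\le t_0^s$. Otherwise (6), applied at $t'$, gives

$$
R=t^sv_t\le q(t/t')^sR+C_1(t/m)^s\le\rho R+C_1(W+D)^s.
$$

In either case $M^sv_M\le R\lesssim1$. ∎

**Lemma A.2** (Leaf means). *Let $\mathcal T$ be a nonrandom finite family of trees, each with at most $M$ leaves. Then*

$$
\mathbb E\max_{T\in\mathcal T}Z(T)\le\frac{7M+3\log|\mathcal T|}{n}.
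$$

*Proof.* Fix $T\in\mathcal T$ and ignore leaves of mass zero. For a leaf $A$, let $p_A=\mu_X(A)$, let $n_A$ be its sample count, and let $\Delta_A\in[-1,1]$ be the value of $\hat f_T-P_Tf^*$ on it. Thus $Z(T)=\sum_Ap_A\Delta_A^2$.

Condition on which leaf each observation occupies. The responses remain independent, and those in $A$ have mean $\mathbb E[Y\mid X\in A]$, the value of $P_Tf^*$ on $A$. So the events $\{\Delta_A^2\ge z_A\}$ are conditionally independent, with probabilities at most $2e^{-2n_Az_A}$. This is Hoeffding's inequality if $n_A>0$, and is trivial if $n_A=0$. The counts are multinomial, so for any numbers $z_A\in[0,1]$,

$$
\mathbb P(\Delta_A^2\ge z_A\text{ for all }A)\le2^M\,\mathbb E\,e^{-2\sum_An_Az_A}=2^M\Big(\sum_Ap_Ae^{-2z_A}\Big)^n\le2^{\,M-n\sum_Ap_Az_A}. \tag{7}
$$

The last step uses $e^{-2z}\le1-\frac34z\le2^{-z}$ on $[0,1]$, the first inequality at each $z_A$ and the second at $\sum_Ap_Az_A$.

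Let $S_A=\lfloor np_A\Delta_A^2\rfloor$, so that $nZ(T)\le M+\sum_AS_A$. If $k=(k_A)$ is a possible value of $S=(S_A)$, then $z_A=k_A/(np_A)$ lies in $[0,1]$, and (7) gives $\mathbb P(S=k)\le2^{M-\sum_Ak_A}$. Summing over nonnegative integer vectors $k$,

$$
\mathbb E\,2^{nZ(T)/2}\le2^{3M/2}\sum_k2^{-\sum_Ak_A/2}\le\Big(\frac{2^{3/2}}{1-2^{-1/2}}\Big)^M\le10^M.
$$

By Jensen's inequality, $2^{\frac n2\mathbb E\max_TZ(T)}\le\sum_T\mathbb E\,2^{nZ(T)/2}\le|\mathcal T|\,10^M$. Take logarithms. ∎

**Claim 1.** *With oracle splits, $\mathbb E\|\hat f_{\rm RF}-f^*\|^2\lesssim N^{-s/(s+1)}$ uniformly over $\mathcal F$.*

*Proof.* The tree $T_M$ is independent of $\mathcal D_n$. Conditioning on it and taking $\mathcal T=\{T_M\}$ in Lemma A.2 gives $\mathbb E\,Z(T_M)\le7M/n$. By (2) and Lemma A.1, the risk is $\lesssim M^{-s}+M/N$. Apply (4). ∎

### A.2 Minimax optimality

**Claim 2.** *The minimax risk over $\mathcal F$ is of order $N^{-s/(s+1)}$.*

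*Proof.* Let $m=\lceil N^{1/(s+1)}\rceil$. The statistic $N^{-1}\sum_iy_i\psi_j(x_i)$ is unbiased for $\langle f^*,\psi_j\rangle$ and has variance at most $1/N$. By (3), the series with these coefficients for $0\le j\le m$ has risk $\lesssim m/N+m^{-s}$. This proves the upper bound.

For the lower bound, set $\theta=\frac12\min(1,\zeta)$ and $b=\eta m^{-(s+1)/2}$, with $\eta>0$ to be chosen. For each sign vector $\omega$, define

$$
f_\omega=\theta+b\sum_{j=m+1}^{2m}\omega_j\psi_j=K_\Pi^\alpha g_\omega,\qquad g_\omega=\theta+b\sum_{j=m+1}^{2m}\lambda_j^{-\alpha}\omega_j\psi_j.
$$

By (A4) and (A3), both $\|f_\omega-\theta\|_\infty$ and $\|g_\omega-\theta\|$ are $\lesssim\eta$. Fix $\eta$ so small that both are at most $\theta/2$ and $\eta^2\le\theta/4$. Then $f_\omega\in\mathcal F$, both $f_\omega$ and $1-f_\omega$ are at least $\theta/2$, and $Nb^2\le\theta/4$.

Let $p_\omega$ be the density of $\mathcal D_N$ when $Y\mid X\sim\mathrm{Bernoulli}(f_\omega(X))$, and let $\omega'$ differ from $\omega$ only in sign $j$. We have $\|f_\omega-f_{\omega'}\|^2=4b^2$, and $(\sqrt z-\sqrt{z'})^2\le(z-z')^2/(2\theta)$ for $z,z'\ge\theta/2$. Hence

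$$
\int\!\sqrt{p_\omega p_{\omega'}}=\Big(1-\tfrac12\big\|\sqrt{f_\omega}-\sqrt{f_{\omega'}}\big\|^2-\tfrac12\big\|\sqrt{1-f_\omega}-\sqrt{1-f_{\omega'}}\big\|^2\Big)^N\ge\Big(1-\frac{2b^2}\theta\Big)^N\ge\frac12.
$$

Given an estimator $\tilde f$, put $e_j(\omega)=\langle\tilde f-f_\omega,\psi_j\rangle$ and $r_j(\omega)=\int e_j(\omega)^2p_\omega$. Since $|e_j(\omega)|+|e_j(\omega')|\ge2b$, Cauchy–Schwarz gives

$$
b\le\int\big(|e_j(\omega)|+|e_j(\omega')|\big)\sqrt{p_\omega p_{\omega'}}\le\sqrt{r_j(\omega)}+\sqrt{r_j(\omega')}.
$$

So $r_j$ averages at least $b^2/4$ over $\omega$. By Bessel's inequality, the risk of $\tilde f$ averages at least $mb^2/4\asymp N^{-s/(s+1)}$. ∎

### A.3 Empirical splits

To apply Lemma A.2 to a tree chosen from the data, we move its thresholds to a grid fine enough to separate the observations.

**Lemma A.3** (Data-dependent trees). *Assume (A1). Every random tree $T$ with at most $M$ leaves, however it depends on $\mathcal D_n$, satisfies*

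$$
\mathbb E\,Z(T)\lesssim\frac{M\log(2Mnd)}{n}
$$

*with a universal constant.*

*Proof.* Let $Q=dn^3$. Along each coordinate, cut the cube at the marginal quantiles into $Q$ slabs of mass $1/Q$. Let $\mathcal T$ consist of the trees with at most $M$ leaves, possibly empty, whose thresholds are slab endpoints. Such a tree is specified by fewer than $M$ choices of a leaf, a coordinate and an endpoint. Hence $|\mathcal T|\le(Md(Q+1))^M$.

With probability at least $1-dn^2/Q=1-1/n$, no slab contains two observations and no observation lies on a slab boundary. On this event, move each threshold of $T$ to an endpoint of its slab: the right one if the slab holds an observation at or below the threshold, and the left one otherwise. The resulting tree $T'\in\mathcal T$ routes every observation as $T$ does, so it has the same leaf means.

The two trees also route identically all points outside a union of at most $M$ slabs. Thus any assignment of values in $[0,1]$ to the leaves defines two functions whose squared distances from $f^*$ differ by at most $M/Q$. Applied to the leaf means, and then to the leaf values of $P_Tf^*$, this gives

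$$
\|\hat f_T-f^*\|^2\le\|\hat f_{T'}-f^*\|^2+M/Q,\qquad V(T')\le V(T)+M/Q.
$$

By (1), $Z(T)\le Z(T')+2M/Q$. Off the event, $Z(T)\le1$. Therefore

$$
\mathbb E\,Z(T)\le\mathbb E\max_{T'\in\mathcal T}Z(T')+\frac{2M}{Q}+\frac1n,
$$

and Lemma A.2 finishes the proof. ∎

**Claim 3.** *With empirical splits satisfying (eASG), $\mathbb E\|\hat f_{\rm RF}-f^*\|^2\lesssim(\log(Nd)/N)^{s/(s+1)}$ uniformly over $\mathcal F$.*

*Proof.* Since $n=aN$ and $M\lesssim N$, Lemma A.3 gives $\mathbb E\,Z(T_M)\lesssim ML/N$. By (2) and Lemma A.1, the risk is $\lesssim M^{-s}+ML/N$. Apply (4). This completes the proof of Thm. 4.1. ∎

## B Theorem scope

This appendix is not needed for the proof. Lemma A.1 uses the gain condition on a single window, and any $W$ with $q(1+D/W)^s<1$ will do.

This asks no more than the original proof. The schedule in [13, Prop. A.3] fixes $k$ with $q^k2^s<1$ and runs $k$ blocks at each resolution $2^\ell$. With blocks of length $D2^\ell$, the last block of stage $\ell$ starts from asymptotically $(2k-1)D2^\ell$ leaves. For $W=(2k-1)D$, Bernoulli's inequality gives

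$$
(1+D/W)^k=\Big(1-\frac1{2k}\Big)^{-k}\le2,
$$

and so $q(1+D/W)^s\le(q^k2^s)^{1/k}<1$.

Any argument based on recurrence (6) needs some such relation between block length and window. If $q(1+D/W)^s>1$, define $\gamma\in(0,s)$ by $q(1+D/W)^\gamma=1$. Then $v_t=t^{-\gamma}$ satisfies (6) but is not $\mathcal O(t^{-s})$. Consequently, when a sufficient condition for (ASG) yields a constant $D$ that grows with $W$, as those in [13, Appx. B] do, this relation must be checked before either proof is applied.
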